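# A Sharp Approximation Threshold for the Infinite-Horizon Discriminating Kernel of Continuous-Time Linear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the exponent of the conservatism that a polynomial-time approximation of the discriminating kernel must incur. The setting is a continuous-time linear time-invariant (LTI) system with $n$ states, whose state, control and disturbance are confined to ellipsoids centered at the origin. Conservatism is the factor by which the state and control constraints are dilated, and the benchmark is the best causal nonlinear controller. Our main result is that conservatism $n^{1-\varepsilon}$ is unattainable for every $\varepsilon>0$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$. This holds for stable plants with a scalar disturbance. It holds even if the task is only to separate plants that are safe forever from plants that cannot meet the dilated constraints for one unit of time. The lower bound extends to box constraints and to discrete time. Conversely, for stabilizable plants, two linear matrix inequalities attain conservatism $7n$ over the infinite horizon and yield a controller. The hard plants are very stiff, and we show that stiffness is needed for a gap of this size.

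## 1 Introduction

A constrained system that is driven by an unknown disturbance can be kept safe from exactly those initial states that lie in its *discriminating kernel* [1, 2]. Over an infinite horizon this is the largest robust controlled-invariant set [3]. Grid-based methods approximate the kernel accurately, at a cost that is exponential in the state dimension $n$.

Kaynama, Mitchell, Oishi and Dumont [4] proposed a scalable alternative for LTI systems with ellipsoidal constraints. They under-approximate the kernel by a union of ellipsoids, at a cost that is polynomial in $n$ and linear in the number of time steps, and they derive a safety-preserving controller from it. Every state that their method accepts is safe. There is, however, no a priori bound on how much of the kernel the method discards. This raises a question about the whole enterprise: *how much conservatism is the unavoidable price of a polynomial running time?*

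We answer this question for ellipsoids centered at the origin and algorithms that are polynomial in the encoding length of the plant. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the price is essentially a factor $n$ in the size of the constraints. No choice of set representation improves the exponent, and an $H_\infty$ design attains it.

The difficulty in the lower bound is that nothing can hinge on a constraint being barely violated. In the unsafe case, the disturbance must defeat controllers with almost $n$ times the nominal authority. We obtain such a gap by letting many subsystems, each on its own time scale, share one actuator. Each subsystem prescribes the component of the control in some subspace. If many of these subspaces contain a common vector, the disturbance can make their demands add up. If no vector is close to many of them, a nonlinear controller can keep the demands from adding up. We show that it is hard to tell these two cases apart.

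Section 2 formulates the problem. Section 3 studies an abstract game on a family of subspaces, and Section 4 realizes that game in an LTI system to prove the lower bound. Section 5 gives the matching algorithm, and Section 6 concludes.

### 1.1 Other Related Work

Villanueva and Houska [5] proved that verifying control invariance of a polytope given by inequalities is coNP-complete in discrete time. It follows that exact computation of maximal control invariant sets is hard. Le Roux, Pauly and Raskin [6] obtained undecidability and hardness results for safety games with polytopic moves. These results concern exact answers. For stable systems without inputs, the transient peak can be approximated within $\sqrt n$, and this exponent is optimal unless $\mathrm P=\mathrm{NP}$ [7]. That hardness comes from the initial state. Ours comes from the game, since our plants may start at an equilibrium.

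The least dilation of the constraints that makes the kernel nonempty is an optimal peak-to-peak gain. Invariant-set solutions of this problem were developed in [8, 9], and nonlinear controllers are known to outperform linear ones [10]. Tractable upper bounds come from invariant ellipsoids [11], and tractable lower bounds for constrained min-max problems from $H_\infty$-type relaxations [12].

Several of our tools are borrowed. The dichotomy in Section 3 is modeled on Janson's characterization of $H^1$ by martingale transforms [13] (see also [14]). The idea of keeping a sum bounded by making its increments nearly orthogonal to the partial sum is Uchiyama's [15], and our potential is in the style of Burkholder [16]. The Appendix uses moment matrices to create a rank gap, as Guruswami, Ren and Tang [17] do over finite fields. We need a quantitative version over the reals. Testing rank by a random linear sketch is related to [18]. Section 5 combines a classical Hankel bound [19, 20] with the Gaussian argument behind the little Grothendieck inequality [21].

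### 1.2 Summary of Contributions

Theorem 1 is the main result. It shows that conservatism $n^{1-\varepsilon}$ is NP-hard to achieve, under randomized reductions, for stable but stiff plants. Corollary 1 extends this to boxes and to discrete time. Corollary 2 shows that, unless the polynomial hierarchy collapses, no class of short and efficiently checkable safety certificates does better.

Theorem 2 attains conservatism $7n$ for stabilizable plants in deterministic polynomial time. Proposition 7 improves the factor to $13\sqrt{n\ln(1+\omega\tau)}$ when the plant starts at the origin and safety is required only over $[0,\tau]$. Here $\omega$ bounds the norms of the state and control matrices.

## 2 Problem Formulation

Consider the system
$$\dot x=Ax+Bu+Gv,\qquad x(0)=x_0\in\mathbb R^n. \tag{1}$$
The state, control and disturbance constraints $\mathcal K,\mathcal U,\mathcal V$ are ellipsoids centered at the origin. We use coordinates in which all three are Euclidean unit balls. Algorithms receive $A,B,G,x_0$ as rational data, and running time is measured in their binary length.

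A *strategy* maps measurable disturbances to measurable controls. It is non-anticipative: disturbances that agree a.e. up to time $t$ produce controls that agree a.e. up to time $t$.

**Definition 1 (Discriminating Kernel).** For $\gamma>0$ and $\tau\in(0,\infty]$, let $D_\tau(\gamma)=\operatorname{Disc}_{[0,\tau]}(\gamma\mathcal K,\gamma\mathcal U,\mathcal V)$. This is the set of $x_0$ for which some strategy ensures $|x(t)|\le\gamma$ and $|u(t)|\le\gamma$ up to time $\tau$, for every disturbance with $|v(t)|\le1$.

This definition follows [2], whereas [4] gives the non-anticipative strategy to the disturbance. The controllers constructed below never use the current value of $v$, and the disturbance that defeats all controllers is open-loop.

The set $D_\tau(\gamma)$ is convex, because strategies can be averaged. It grows with $\gamma$ and shrinks with $\tau$.

**Definition 2 (Conservatism).** An algorithm that accepts or rejects $(A,B,G,x_0)$ has *conservatism* $\alpha=\alpha(n)$ if, for every plant, the set $S$ of accepted states satisfies $D_\infty(1)\subseteq S\subseteq D_\infty(\alpha)$ on rational points.

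Running such an algorithm on $(A,B,\alpha G,\alpha x_0)$ gives a guaranteed under-approximation of $D_\infty(1)$ that contains $D_\infty(1/\alpha)$.

### 2.1 Preliminaries

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. Let
$$\mathcal A(Q,Y):=AQ+BY+(AQ+BY)^T .$$
We use the bounded real lemma [22] in the following form. Suppose that
$$Q\succ0,\qquad \mathcal A(Q,Y)+GG^T+\Gamma^{-2}(Q^2+Y^TY)\prec0, \tag{2}$$
and let $F=YQ^{-1}$. Then $A+BF$ is Hurwitz, and the $H_\infty$ norm of the closed loop from $v$ to $(x,Fx)$ is at most $\Gamma$. Moreover, the observability Gramian of this closed loop is at most $\Gamma^2Q^{-1}$.

**Lemma 1 (cf. [19, 20]).** *Let $k(t)$ be the impulse response of a stable, strictly proper system with $n$ states and $H_\infty$ norm at most $\Gamma$. Then $\int_0^\infty\|k\|\,dt\le2n\Gamma$ and $\int_0^\infty t\|k\|^2dt\le n\Gamma^2$.*

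*Proof.* The Hankel operator has at most $n$ nonzero singular values $\sigma_i$, each at most $\Gamma$. Its kernel is $k(t+t')=\sum_i\sigma_if_i(t)g_i(t')^T$, with continuous $f_i,g_i$ of unit $L^2$ norm. Setting $t'=t$ and applying Cauchy–Schwarz gives the first bound. The second integral is at most the squared Hilbert–Schmidt norm $\sum_i\sigma_i^2$. ∎

## 3 An Abstract Game Across Scales

Let $W_1,\dots,W_N$ be subspaces of $\mathbb R^d$ with orthogonal projections $P_k$, and write $P_k^\perp=I-P_k$. Fix $b_k\in W_k$ with $|b_k|\le1$. The disturbance chooses $v_0,\dots,v_N\in[-1,1]$, and the control forms
$$u_0=0,\qquad u_k=u_{k-1}+\xi_k(u_{k-1},v_{k-1})\,(v_k-v_{k-1}). \tag{3}$$
The control may choose the maps $\xi_k$ freely, subject to $P_k\xi_k=b_k$. Its aim is to keep $u_k$ small.

**Definition 3 (Spread Family).** Let $m\ge1$ and $0<\theta\le1$. The family $(W_k)$ is *$(m,\theta)$-spread* if every unit vector is at distance less than $\theta$ from $W_k$ for at most $m$ indices $k$.

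### 3.1 Control Synthesis for Spread Families

On a spread family the control has a strategy whose cost does not depend on $N$.

**Proposition 1.** *If $(W_k)$ is $(m,\theta)$-spread, there are maps $\xi_k$ with $P_k\xi_k=b_k$ such that (3) gives $|u_k|\le10^4m/\theta^2$ for all $k$ and all $v_0,\dots,v_N\in[-1,1]$. If also $m/\theta^2\le N$, then $u_k$ and $\xi_k(u_{k-1},v_{k-1})$ are Lipschitz functions of $(v_0,\dots,v_N)$ with constant $N^{O(N)}$.*

Here and in Section 4, the constants in $N^{O(N)}$ are absolute.

*Proof.* Set
$$\rho=\frac{2400m}{\theta},\qquad R=\frac\rho\theta,\qquad L=\frac{24}\theta,\qquad C=4L^2,\qquad H=\frac{\rho^2}{8m}=300R .$$
Note that $\rho$, $3L$ and $C$ are all at most $R$. Define
$$\psi_j(u)=\Big(1-\frac{|P_j^\perp u|^2}{\rho^2}\Big)_+^2,\qquad f_k(u)=\frac{|u|^2}2+H\sum_{j>k}\psi_j(u),\qquad \Phi_k(u,v)=f_k(u)-\frac{Cv^2}2 .$$
The bump $\psi_j$ holds potential in reserve for step $j$, in case $u$ is then close to $W_j$.

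Each $\psi_j$ is $C^1$ with $|\nabla\psi_j|\le2/\rho$. Where $\psi_j>0$, its Hessian has norm at most $8/\rho^2$. If $|u|\ge R$, then $\psi_j(u)>0$ implies $|P_j^\perp u|<\theta|u|$, so at most $m$ bumps are nonzero. Hence on $\{|u|\ge R\}$,
$$f_k(u)\le\frac{|u|^2}2+\frac{\rho^2}8,\qquad |\nabla f_k(u)-u|\le\frac\rho4, \tag{4}$$
and the second derivative of $f_k$ along any unit-speed line is a.e. at most $2$.

Let $\operatorname{sat}_L$ denote clipping to $[-L,L]$, and put
$$n_k=\frac{P_k^\perp u}{\max(|P_k^\perp u|,\rho/2)},\qquad 
\xi_k(u,v)=b_k+\operatorname{sat}_L\!\left(\frac{Cv-\langle\nabla f_k(u),b_k\rangle}{\max(\langle\nabla f_k(u),n_k\rangle,\rho/4)}\right)n_k. \tag{5}$$
Then $P_k\xi_k=b_k$ and $|\xi_k|^2\le1+L^2\le C/2$. In particular, each step of (3) has length at most $3L\le R$.

We prove by induction that
$$|u_k|<R\quad\text{or}\quad\Phi_k(u_k,v_k)\le5R^2. \tag{6}$$
Either alternative gives $|u_k|\le4R\le10^4m/\theta^2$. The case $k=0$ is trivial. For the inductive step, write $u=u_{k-1}$, $v=v_{k-1}$ and $\Delta=v_k-v_{k-1}$.

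If $|u|\le2R$, then $|u_k|\le3R$, and (6) follows from (4).

If $|u|>2R$, the whole step lies in $\{|\cdot|\ge R\}$. Since $|\xi_k|^2\le C/2$, Taylor's formula gives
$$\Phi_k(u_k,v_k)\le\Phi_{k-1}(u,v)-H\psi_k(u)+\big(\langle\nabla f_k(u),\xi_k\rangle-Cv\big)\Delta. \tag{7}$$
By (4), the numerator in (5) has magnitude at most $C+4R+\rho/4\le6R$. There are two cases.

- If $|P_k^\perp u|\ge\rho/2$, then $\langle\nabla f_k,n_k\rangle\ge\rho/4$ by (4). The quotient in (5) has magnitude at most $24R/\rho=L$, so it is not clipped. The last term of (7) therefore vanishes.
- If $|P_k^\perp u|<\rho/2$, then $|\langle\nabla f_k,n_k\rangle|\le\rho$. The last term of (7) is at most $2(6R+L\rho)=60R$, while $H\psi_k(u)\ge\frac9{16}\cdot300R>60R$.

In both cases $\Phi_k(u_k,v_k)\le\Phi_{k-1}(u,v)\le5R^2$, which proves (6).

Finally, suppose that $m/\theta^2\le N$. All the parameters are then $N^{O(1)}$, and the denominators in (5) are at least $1$. So $\xi_k$ is $N^{O(1)}$-Lipschitz on $\{|u|\le4R,\ |v|\le1\}$. Each step of (3) multiplies the Lipschitz constant by at most $N^{O(1)}$. ∎

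### 3.2 Recognizing Spread Families Is Hard

Positive 1-in-3 SAT asks for a truth assignment that makes exactly one variable true in each of a list of triples. It is NP-complete [23]. We write $s-1$ for the number of variables and assume, by padding, that $s$ is sufficiently large.

**Proposition 2.** *Fix an integer $r\ge9$, and let $q=s^{2r}$ and $N=2q^r$. A randomized polynomial-time algorithm maps an instance of positive 1-in-3 SAT to rational subspaces $W_1,\dots,W_N\subseteq\mathbb R^d$, with $d\le\sqrt q$ and $W_{2i-1}=W_{2i}$. With probability at least $2/3$ the following hold.*

*(a) If the instance is unsatisfiable, the family is $(2q,q^{-2})$-spread.*

*(b) If it is satisfiable, some vector in $\{\pm1\}^d$ lies in $W_{2i}$ for at least $q^{r-1}/(6s)$ values of $i$.*

*Proof.* See the Appendix. ∎

## 4 Lower Bound: Realizing the Game in an LTI System

Let $N\ge2$, let $g$ be the first coordinate vector of $\mathbb R^d$, and set
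$$b_k=(-1)^kP_kg,\qquad \kappa=2^{-N^2},\qquad \Lambda=\kappa^{-2},\qquad \lambda_k=\Lambda^{2k}.$$
The plant has control $u\in\mathbb R^d$ and a scalar disturbance $v$. For $k=1,\dots,N$ it has states $y_k,w_k\in\mathbb R^d$, with
$$\dot y_k=\lambda_k(\zeta_k-2y_k-w_k),\qquad \dot w_k=\lambda_ky_k,\qquad \zeta_k:=P_ku-b_kv. \tag{8}$$
The constrained state is $x=(y_k/\kappa,\ \kappa w_k)_{k\le N}$, so $n=2Nd$. The eigenvalues of $A$ are the numbers $-\lambda_k$, and the data have polynomial binary length.

Let $p$ be the Laplace variable divided by $\lambda_k$. From rest,
$$y_k=\frac{p}{(p+1)^2}\,\zeta_k,\qquad w_k=\frac1{(p+1)^2}\,\zeta_k. \tag{9}$$
Thus $y_k$ is a band-pass version of $\zeta_k$. The state constraint forces $P_ku\approx b_kv$ at frequencies near $\lambda_k$.

### 4.1 A Common Vector Makes the Plant Unsafe

**Proposition 3.** *Suppose that a unit vector $e$, with $\beta:=\langle e,g\rangle>0$, lies in $W_{k_1},\dots,W_{k_M}$, where $k_1<\dots<k_M$ and $k_i\equiv i\pmod 2$. Then there is a piecewise constant disturbance with the following property. If, under this disturbance, any trajectory of (8) satisfies $|u|\le\gamma$ and $|y_k|\le\gamma\kappa$ on $[0,1]$ for all $k$, then $\gamma\ge2\beta M/9$. In particular, $D_1(\gamma)=\emptyset$ for $\gamma<2\beta M/9$.*

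*Proof.* Let $E_0=[0,1)$. Tile $E_{i-1}$ by intervals of length $2/\lambda_{k_i}$, and let $E_i$ be the union of their first halves. The tiling is possible because $\Lambda$ is an even integer. Set
$$v=(-1)^{i-1}\ \text{ on }E_{i-1}\setminus E_i,\qquad v=(-1)^M/3\ \text{ on }E_M .$$
Write $[\,\cdot\,]_i$ for the average over $E_i$. Downward induction gives $[v]_i=(-1)^i/3$.

Consider one tile at level $i$, and let $k=k_i$. By (8), $\zeta_k=\dot y_k/\lambda_k+2y_k+w_k$. On either half of the tile, the averages of the first two terms have norm at most $2\gamma\kappa$ each. Also, $w_k$ stays within $\gamma\kappa$ of its value at the midpoint. The averages of $\zeta_k$ over the two halves therefore differ by at most $10\gamma\kappa$, and so
$$\big|[\zeta_k]_i-[\zeta_k]_{i-1}\big|\le5\gamma\kappa .$$

Since $P_ke=e$, we have $\langle e,\zeta_k\rangle=\langle e,u\rangle-(-1)^i\beta v$. Hence
$$[\langle e,u\rangle]_i-[\langle e,u\rangle]_{i-1}\ge\tfrac23\beta-5\gamma\kappa .$$
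Summing over $i$ and using $5M\kappa\le1$ gives $2\gamma\ge\frac23\beta M-\gamma$. ∎

### 4.2 A Spread Family Makes the Plant Safe

**Proposition 4.** *There is an absolute constant $N_0$ with the following property. If $N\ge N_0$, the family is $(m,\theta)$-spread, and $m/\theta^2\le N$, then $0\in D_\infty(10^4m/\theta^2)$.*

*Proof.* The controller runs low-pass filters whose cutoffs interlace the $\lambda_k$:
$$\dot v_k=\nu_k(v-v_k),\qquad v_k(0)=0,\qquad \nu_k=\Lambda^{2k+1},\qquad k=0,\dots,N.$$
Then $|v_k|\le1$ and $|\dot v_k|\le2\nu_k$. At each time $t$, the controller evaluates (3) on $v_0(t),\dots,v_N(t)$ with the maps of Proposition 1, and applies $u=u_N$. This is a strategy, and it meets the control constraint. It remains to bound the state.

Write $\Xi_j=\xi_j(u_{j-1},v_{j-1})$, which is a function of $v_0,\dots,v_{j-1}$. We have $P_k\Xi_k=b_k$ and $v-v_j=\dot v_j/\nu_j$. Therefore
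$$\zeta_k=\underbrace{P_ku_{k-1}-b_kv_{k-1}}_{=:\,z}\;-\;b_k\frac{\dot v_k}{\nu_k}\;+\;\sum_{j>k}P_k\Xi_j\Big(\frac{\dot v_{j-1}}{\nu_{j-1}}-\frac{\dot v_j}{\nu_j}\Big). \tag{10}$$
The term $z$ depends only on $v_0,\dots,v_{k-1}$, so it is slow. Indeed, $z(0)=0$ and $|\dot z|\le N^{O(N)}\lambda_k/\Lambda$.

The rest of (10) consists of at most $2N$ terms of the form $\varphi(v_0,\dots,v_i)\,\dot v_i/\nu_i$ with $i\ge k$. Each $\varphi$ is bounded by $N^{O(N)}$ and is $N^{O(N)}$-Lipschitz. Because $v_i$ is scalar, each such term is nearly a total derivative. To see this, let
$$\Theta=\int_0^{v_i}\varphi(v_0,\dots,v_{i-1},v')\,dv' .$$
Then $\Theta(0)=0$ and $|\Theta|\le N^{O(N)}$. The variables $v_0,\dots,v_{i-1}$ move at speed at most $2\nu_{i-1}$, so a.e.
$$|\dot\Theta-\varphi\,\dot v_i|\le N^{O(N)}\nu_{i-1}.$$
Now divide by $\nu_i=\Lambda^2\nu_{i-1}\ge\Lambda\lambda_k$ and sum over the terms. This gives $\zeta_k=z+\dot a+c$, where
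$$a(0)=0,\qquad |a|\le\frac{N^{O(N)}}{\Lambda\lambda_k},\qquad |c|\le\frac{N^{O(N)}}{\Lambda^2}.$$

By (9),
$$y_k=\frac1{(p+1)^2}\,\frac{\dot z}{\lambda_k}+\frac{p^2}{(p+1)^2}\,\lambda_ka+\frac p{(p+1)^2}\,c .$$
The filters $1/(p+1)$ and $p/(p+1)$ have peak-to-peak gains at most $1$ and $2$. Hence $|y_k|\le N^{O(N)}/\Lambda=N^{O(N)}\kappa^2$ at all times. Also $|w_k|\le\sup|\zeta_k|\le10^4N+1$. It follows that $|x|\le N^{O(N)}2^{-N^2}$, which is at most $1$ for $N\ge N_0$. ∎

**Example.** For $d=O(\log N)$ one can choose $N/2$ vectors in $\{\pm1\}^d$ whose pairwise inner products have magnitude at most $d/2$; a random choice works. The lines they span, each listed twice, form a $(2,\frac12)$-spread family. So (8) is safe with $\gamma=8\cdot10^4$, however large $N$ is. If all the $W_k$ are instead equal to one of these lines, then $A$ is unchanged, but safety requires $\gamma\ge2N/(9\sqrt d)$.

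### 4.3 The Main Theorem

**Theorem 1 (Hardness of Approximation).** *Fix $\varepsilon\in(0,1)$. A randomized polynomial-time algorithm maps instances of positive 1-in-3 SAT to plants (1) with $A$ Hurwitz, a scalar disturbance, and at most $n^\varepsilon$ control inputs. With probability at least $2/3$ the following hold.*

*(a) If the instance is unsatisfiable, then $0\in D_\infty(1)$.*

*(b) If it is satisfiable, then $D_1(n^{1-\varepsilon})=\emptyset$.*

*Consequently, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time algorithm has conservatism $n^{1-\varepsilon}$. The same is true if the infinite horizon in Definition 2 is replaced by any fixed $\tau\ge1$.*

*Proof.* Choose an integer $r$ with $9/(r+1)\le\varepsilon$. Apply Proposition 2 and build the plant (8). For large $s$ we have $q^r\le n=4q^rd\le q^{r+1}$. Thus $d\le n^\varepsilon$ and $n^{1-\varepsilon}\le q^{r-8}$.

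If the instance is unsatisfiable, then $m/\theta^2=2q^5\le N$. Proposition 4 gives $0\in D_\infty(\gamma_0)$ with $\gamma_0=2\cdot10^4q^5$.

If it is satisfiable, normalize the common vector and choose its sign so that $\beta=d^{-1/2}\ge q^{-1/4}$. The indices of the subspaces that contain it come in pairs $2i-1,2i$, so their parities alternate. Proposition 3 applies with $M\ge q^{r-1}/(3s)$. For large $s$ it gives $D_1(\gamma)=\emptyset$ for all $\gamma\le q^{r-2}$.

Now replace $G$ by $G/\gamma_0$, which divides both levels by $\gamma_0$. The unsafe level becomes
$$q^{r-2}/\gamma_0=q^{r-7}/(2\cdot10^4), \tag{11}$$
and this exceeds $n^{1-\varepsilon}$ for large $s$. An algorithm with conservatism $n^{1-\varepsilon}$ must accept $x_0=0$ in case (a) and reject it in case (b). ∎

### 4.4 Remarks & Other Considerations

#### 4.4.1 Boxes and Discrete Time

**Corollary 1.** *Theorem 1 remains true when $\mathcal K$ and $\mathcal U$ are unit cubes. For either balls or cubes, it also holds for the infinite-horizon kernel of discrete-time systems $x^+=Ax+Bu+Gv$ with $A$ Schur stable.*

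*Proof.* Cubes contain the unit balls, so (a) is preserved. In (b), cubes weaken the bounds on $|u|$ and on each $|y_k|$ by a factor $\sqrt d\le q^{1/4}$. The slack between (11) and $q^{r-8}$ absorbs this.

For discrete time, use $x^+=(I+hA)x+hBu+hGv$, where $h\le1/(2\lambda_N)$ is a power of $1/2$. Each block of $A$ is a diagonal rescaling of $\lambda_k$ times a fixed matrix with the double eigenvalue $-1$. So $\sup_t\|e^{At}\|$ and $h\sum_j\|(I+hA)^j\|$ are at most $2^{\operatorname{poly}(N)}$, uniformly in $h$.

In case (a), hold each disturbance value for time $h$ and sample the control of Proposition 4. That control depends only on past disturbances, and it is $2^{\operatorname{poly}(N)}$-Lipschitz in time. The defect per step is at most $2^{\operatorname{poly}(N)}h^2$. The discrete trajectory therefore stays within $2^{\operatorname{poly}(N)}h$ of the continuous one forever. The continuous one satisfies $|x|\le1/\gamma_0$.

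In case (b), the disturbance of Proposition 3 is constant on the sampling intervals. Take any admissible discrete trajectory and hold its inputs. This produces a continuous trajectory that stays within $2^{\operatorname{poly}(N)}h$ of it on $[0,1]$.

Choosing $h=2^{-\operatorname{poly}(N)}$ makes both errors smaller than $1/2$, and both conclusions follow. ∎

#### 4.4.2 Safety Certificates

The safe plants in Theorem 1 come from *unsatisfiable* instances. So it is hard to prove safety even with unlimited time to search for the proof.

**Corollary 2.** *Suppose that a polynomial-time verifier accepts a plant and a certificate only if $D_1(n^{1-\varepsilon})\ne\emptyset$. Suppose also that every plant with $0\in D_\infty(1)$ has an accepted certificate of polynomial length. Then the polynomial hierarchy collapses.*

*Proof.* By Theorem 1, a coNP-complete language would have a randomized reduction to a language in NP. Hence $\mathrm{coNP}\subseteq\mathrm{AM}$, which implies the collapse [24]. ∎

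This covers unions of ellipsoids, implicit polytopes, sum-of-squares barrier functions and any other format, provided the certificates are short and efficiently checkable.

## 5 Upper Bound: Analysis & Synthesis Algorithm

Throughout this section, $(A,B)$ is stabilizable. A controllability decomposition, pole placement and a Lyapunov equation then give $Q_s\succ0$ and $Y_s$ with $\mathcal A(Q_s,Y_s)=-I$. These are rational polynomial-time computations, so $Q_s$ and $Y_s$ have polynomial binary length.

### 5.1 Two Necessary Conditions for Safety

**Proposition 5.** *If $D_\infty(1)\ne\emptyset$, there are $Q\succeq0$ and $Y$ such that*
$$\mathcal R(Q,Y):=\mathcal A(Q,Y)+GG^T+\pi^{-1}(Q^2+Y^TY)\preceq0 .$$

*Proof.* Let $h$ be the support function of $D_\infty(1)$. Where $h$ is differentiable, $\bar x=\nabla h(p)$ lies in the closure of the kernel and attains $h(p)$. We claim that
$$\langle p,A\bar x\rangle-|B^Tp|+|G^Tp|\le0. \tag{12}$$
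Suppose not. Start at a point of the kernel close to $\bar x$, and apply a constant disturbance with $\langle p,Gv\rangle=|G^Tp|$. Under every control, $\langle p,x\rangle$ increases at a fixed positive rate for a fixed short time. If the starting point is close enough to $\bar x$, then $\langle p,x\rangle$ comes to exceed $h(p)$. But a safety-preserving strategy stays inside the kernel, since its continuation is again safety-preserving. This proves (12).

Fix $P\succ0$, let $p$ be Gaussian with mean zero and covariance $P$, and let $\bar x=\nabla h(p)$. Differentiating the Gaussian density shows that
$$M:=\mathbb E[\bar xp^T]P^{-1}$$
is the Hessian at $0$ of the convex function $y\mapsto\mathbb Eh(p+y)$. So $M$ is symmetric and $M\succeq0$. Expanding $\mathbb E|\bar x-Mp|^2\ge0$ gives $\operatorname{tr}(M^2P)\le\mathbb E|\bar x|^2\le1$.

Put $b^2=\operatorname{tr}(B^TPB)$, $g^2=\operatorname{tr}(G^TPG)$ and $c=\sqrt{2/\pi}$. Then $\mathbb E|B^Tp|\le b$. Also $\mathbb E|G^Tp|\ge cg$, as one sees by diagonalizing the covariance and using concavity of the square root. Averaging (12) therefore gives
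$$\operatorname{tr}(AMP)-b\le-cg .$$
Take $Q=(g/c)M$ and $Y=-(g/c)B^T/b$, with $Y=0$ if $b=0$. Then
$$\operatorname{tr}\big(P\,\mathcal R(Q,Y)\big)\le-2g^2+g^2+\pi^{-1}\cdot2g^2/c^2=0. \tag{13}$$

It remains to find one pair that works for all $P$. The map $\mathcal R$ is matrix convex, and its trace is a coercive quadratic. Suppose that, for some $\delta>0$, no pair with $Q\succeq0$ has $\mathcal R\prec\delta I$. By separation, some $P\succeq0$ of trace one satisfies $\operatorname{tr}(P\mathcal R)\ge\delta$ for all such pairs. Applying (13) to $P+\eta I$ gives a pair with $\operatorname{tr}(P\mathcal R)\le-\eta\inf\operatorname{tr}\mathcal R$. For small $\eta$ this is a contradiction. Now let $\delta\to0$; by coercivity the corresponding pairs have a limit point. ∎

The second condition accounts for the initial state. Consider the constraints
$$W=\begin{bmatrix}Q_0&Y_0^T\\Y_0&Z\end{bmatrix}\succeq0,\qquad Q_0\succeq x_0x_0^T,\qquad \mathcal A(Q_0,Y_0)\preceq0. \tag{14}$$

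**Proposition 6.** *If $x_0\in D_\infty(1)$, then the infimum of $\operatorname{tr}W$ subject to (14) is at most $8n^2$.*

*Proof.* Let $W_s\succ0$ have blocks $Q_s$, $Y_s$ and $Y_sQ_s^{-1}Y_s^T+I$. A large multiple of $W_s$ is strictly feasible. By semidefinite duality, the infimum equals the supremum of $x_0^TSx_0$ over $P,S\succeq0$ such that
$$J(x,u):=|x|^2+|u|^2+2x^TP(Ax+Bu)-x^TSx\ge0\quad\text{for all }x,u .$$
The pair $(P,S)=(\delta I,0)$ makes $J$ positive definite for small $\delta$. Mixing with this pair, we may assume that $P$ and $J$ are positive definite.

Consider the auxiliary system
$$\dot\xi=-(A+P^{-1})\xi+P^{-1}z_1-Bz_2$$
with input $z=(z_1,z_2)$ and output $S^{1/2}\xi$. Direct expansion gives
$$\frac d{dt}\xi^TP\xi+\xi^TS\xi-|z|^2=-J(\xi,z_2)-|z_1-\xi|^2 .$$
So this system is stable and has $H_\infty$ norm at most $1$.

Let $(x,u)$ be a safe trajectory from $x_0$ with $v=0$. Then $\xi(t)=x(-t)$ is a bounded solution of the auxiliary system on $(-\infty,0]$. Its input is $z(t)=(x(-t),u(-t))$, which satisfies $|z|\le\sqrt2$. Lemma 1 gives $|S^{1/2}x_0|\le2\sqrt2\,n$. ∎

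### 5.2 The Safety-Preserving Controller

**Theorem 2 (Matching Algorithm).** *For stabilizable $(A,B)$, there is a deterministic polynomial-time algorithm with conservatism $7n$. Whenever it accepts, it returns gains $F_0$ and $F$ such that the controller*
$$u=F_0\hat x+F(x-\hat x),\qquad \dot{\hat x}=(A+BF_0)\hat x,\qquad \hat x(0)=x_0$$
*keeps $|x|,|u|\le7n$ for all time and all admissible disturbances.*

*Proof.* The algorithm searches for solutions of two systems of strict inequalities:

(I) the conditions (2) with $\Gamma=2$;

(II) the strict version of (14), together with $\operatorname{tr}W<9n^2$.

System (I) becomes linear after a Schur complement. The algorithm accepts if it solves both systems, and it returns $F=YQ^{-1}$ and $F_0=Y_0Q_0^{-1}$.

Suppose it accepts. The ellipsoid $\{\hat x:\hat x\hat x^T\preceq Q_0\}$ contains $x_0$ and is invariant for $A+BF_0$. Hence
$$|\hat x|^2+|F_0\hat x|^2\le\operatorname{tr}Q_0+\operatorname{tr}(Y_0Q_0^{-1}Y_0^T)\le\operatorname{tr}W<9n^2 .$$
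The error $x-\hat x$ starts at zero and is driven by $Gv$ through $A+BF$. By Lemma 1, it contributes at most $4n$ to $|(x,u)|$. The total is at most $7n$.

Conversely, suppose that $x_0\in D_\infty(1)$. Below, "poly" denotes a polynomial in the input length. Stack the pair from Proposition 5 into a matrix $T=\begin{bmatrix}Q\\Y\end{bmatrix}$, and define $T_s$ in the same way. The inequality $\operatorname{tr}\mathcal R\le0$ gives $\|T\|\le2^{\mathrm{poly}}$. Moreover,
$$\tfrac14(T+\delta T_s)^T(T+\delta T_s)\preceq\tfrac1\pi T^TT+\tfrac{\delta^2}{4-\pi}T_s^TT_s .$$
So for some $\delta=2^{-\mathrm{poly}}$, the point $T+\delta T_s$ satisfies (I) with slack $2^{-\mathrm{poly}}$. Similarly, adding $\delta W_s$ to a nearly optimal point from Proposition 6 satisfies (II) with slack $2^{-\mathrm{poly}}$.

Each solution set therefore contains a ball of radius $2^{-\mathrm{poly}}$ within distance $2^{\mathrm{poly}}$ of the origin. Under this condition the ellipsoid method finds a solution in polynomial time [25]. The algorithm rejects if either search fails within that time bound. ∎

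### 5.3 The Role of Stiffness

The time constants of (8) span an exponential range. The next result shows that a better factor is available without such a range.

**Proposition 7.** *Let $\omega>0$ be rational, with $\omega\ge\max(\|A\|,\|B\|)$. Given a solution of (I), one can compute in polynomial time a static feedback that, from $x_0=0$, keeps*
$$|x|,\,|u|\le13\sqrt{n\ln(1+\omega\tau)}\quad\text{on }[0,\tau],\ \text{for every }\tau>0 .$$

*Proof.* Let $Q_B$ solve $(A+2\omega I)Q_B+Q_B(A+2\omega I)^T=BB^T$. Its integral representation gives $0\preceq Q_B\preceq\frac\omega2I$. Hence $AQ_B+Q_BA^T+Q_B^2\preceq BB^T$.

Completing the square in $Y$ turns (I) into $AQ+QA^T+GG^T+Q^2/4\prec4BB^T$. Let $\bar Q=Q+Q_B$. Since $\bar Q^2/5\preceq Q^2/4+Q_B^2$, we get
$$A\bar Q+\bar QA^T+GG^T+\bar Q^2/5\prec5BB^T. \tag{15}$$
This is (2) with $\Gamma^2=5$ and $Y=-5B^T$. We use the corresponding feedback, and let $k(t)$ be the closed-loop impulse response from $v$ to $(x,u)$.

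The range of $Q_B$ contains that of $B$. Let $\Pi$ be the orthogonal projection onto it, and let $Q_B^+$ be the pseudoinverse. Then
$$\operatorname{tr}(B^T\bar Q^{-1}B)\le\operatorname{tr}(B^TQ_B^+B)=2\operatorname{tr}\big((A+2\omega I)\Pi\big)\le6n\omega .$$
Taking the trace of (15) against $\bar Q^{-1}$ gives $\operatorname{tr}(G^T\bar Q^{-1}G)\le32n\omega$. The Gramian bound of Section 2.1 then gives $\int\|k\|^2dt\le160n\omega$, and Lemma 1 gives $\int t\|k\|^2dt\le5n$. By Cauchy–Schwarz with weight $t+1/\omega$,
$$\Big(\int_0^\tau\|k\|\,dt\Big)^2\le165\,n\ln(1+\omega\tau).\qquad∎$$

System (I) is solved in polynomial time whenever $D_\infty(1)\neq\emptyset$. So when $\omega$ is polynomial in $n$, the two cases of Theorem 1 can be separated as soon as the gap exceeds $O(\sqrt{n\log n})$.

## 6 Conclusions & Future Work

For stabilizable LTI systems with centered ellipsoidal constraints, the infinite-horizon discriminating kernel can be approximated in polynomial time with conservatism $7n$. Conservatism $n^{1-\varepsilon}$ is impossible unless $\mathrm{NP}\subseteq\mathrm{BPP}$. The lower bound also covers finite horizons $\tau\ge1$, box constraints and discrete time.

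Three questions remain open. First, the reduction is randomized, and we do not know whether $\mathrm P\ne\mathrm{NP}$ suffices. Second, Theorem 1 does not constrain methods whose cost may grow polynomially with $\omega\tau$, as happens with the time stepping in [4]. The best exponent for such methods is not determined here. Third, our lower bound concerns deciding and certifying safety. It leaves open whether a nearly optimal controller can be produced efficiently when no guarantee of its performance is required.

## Appendix: Proof of Proposition 2

Use variables $X_1,\dots,X_s$, where $X_1$ stands for "true". To each triple $\{a,b,c\}$ associate the *clause form* $X_1+X_a+X_b+X_c$. The instance is satisfiable exactly when some $\sigma\in\{\pm1\}^s$ is a zero of all the clause forms.

Let $d\le s^r=\sqrt q$ be the number of monomials of degree $r$. We identify $e\in\mathbb R^d$ with the linear functional on degree-$r$ forms whose values on the monomials are the entries of $e$. Let $\mathcal M$ be the subspace of functionals that vanish on all degree-$r$ multiples of the clause forms and of the forms $X_i^2-X_j^2$.

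Identify $a\in\mathbb R^s$ with the linear form $\sum_i a_iX_i$, and define the seminorm
$$\|a\|_e=\max\{|e(\mu a)|:\ \mu\text{ a monomial of degree }r-1\}.$$
It satisfies $\|a\|_e\le\|a\|_1\|e\|_\infty$.

**Lemma 2 (Robust Rank Gap).** *There is $\eta=\eta(r)>0$ with the following property. If the instance is unsatisfiable and $e\in\mathcal M$, then there is a set $J$ of $r$ indices such that $\|a\|_e\ge\eta\|e\|_\infty\|a\|_\infty$ for all $a$ supported on $J$.*

*Proof.* Normalize so that $\|e\|_\infty=1$. By induction on $t\le r$, we find a set $J$ of size $t$ for which the inequality holds with a constant $\eta_t>0$ that depends only on $r$. For $t=1$, take a variable that occurs in a monomial on which $|e|=1$, and let $\eta_1=1$.

Let $J$ be such a set, of size $t<r$. Suppose that no set $J\cup\{i\}$ works with the constant $\delta\le\eta_t/2$. We derive a contradiction when $\delta$ is small enough in terms of $r$ and $\eta_t$. All implied constants below depend only on these two numbers.

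For each $i\notin J$, there is $a$ supported on $J\cup\{i\}$ with $\|a\|_\infty=1$ and $\|a\|_e<\delta$. Either $|a_i|=1$, or the induction hypothesis gives $\eta_t\le\delta+|a_i|$. In both cases $|a_i|\ge\eta_t/2$. Dividing by $a_i$, we obtain a linear form $\ell_i$ in the variables $X_J$, with coefficients $O(1)$, such that
$$\|X_i-\ell_i\|_e=O(\delta).$$
Put $\ell_i=X_i$ for $i\in J$. Replacing the factors of each monomial one at a time gives
$$e(f)=e(f\circ\ell)+O(\delta\|f\|_1)$$
for every form $f$ of degree $r$. Here $\|f\|_1$ is the sum of the magnitudes of the coefficients.

Fix $j\in J$, and let $\mathcal Y=\{y\in\{\pm1\}^J:y_j=1\}$. Modulo the relations $X_i^2=X_j^2$, every degree-$r$ form in $X_J$ is a combination of the monomials $X_j^{r-|T|}\prod_{i\in T}X_i$ with $T\subseteq J\setminus\{j\}$. These monomials are linearly independent as functions on $\mathcal Y$. So, on forms in $X_J$, the functional $e$ is a combination of evaluations at points of $\mathcal Y$, with some real weights $c_y$. Consequently, for every form $f$ of degree $r$,
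$$e(f)=\sum_{y\in\mathcal Y}c_yf(\ell(y))+O(\delta\|f\|_1). \tag{16}$$

Apply (16) to a monomial on which $|e|=1$. For small $\delta$, this shows that some $y$ has $|c_y|$ bounded below by a positive constant. The form
$$\chi=\prod_{i\in J\setminus\{j\}}\frac{X_j+y_iX_i}2$$
has degree $t-1\le r-2$ and $\|\chi\|_1=1$. On $\mathcal Y$ it is the indicator of $y$.

Now apply (16) to $\chi X_j^{r-t-1}(X_i^2-X_j^2)$, and to $\chi X_j^{r-t}h$ for each clause form $h$. The functional $e$ vanishes on all of these, so
$$\ell_i(y)^2=1+O(\delta),\qquad h(\ell(y))=O(\delta).$$
Let $\sigma_i=\operatorname{sign}\ell_i(y)$. Each $h$ has four terms, so $h(\sigma)=O(\delta)$. But $h(\sigma)$ is an integer, so it is zero for small $\delta$. The instance is then satisfiable, which is a contradiction. ∎

*Proof of Proposition 2.* Draw $q^r$ independent vectors $a$ uniformly from $\{-q,\dots,q\}^s$. For each of them, list the subspace
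$$W(a)=\{e\in\mathcal M:\|a\|_e=0\}$$
twice. These subspaces are given by polynomially many rational linear equations, so their projections can be computed in polynomial time.

*Satisfiable case.* Let $\sigma$ be a solution, and let $e(f)=f(\sigma)$. Then $e\in\mathcal M$ has entries $\pm1$, and $e\in W(a)$ whenever $\langle a,\sigma\rangle=0$. The variable $\langle a,\sigma\rangle$ is a sum of independent symmetric unimodal integer variables, so $0$ is a mode. It takes at most $3qs$ values, so it vanishes with probability at least $1/(3qs)$. By Chebyshev's inequality, (b) holds with probability tending to $1$.

*Unsatisfiable case.* We may assume that $\mathcal M\neq\{0\}$. Let $\theta=q^{-2}$, and fix a $\theta$-net of the unit sphere of $\mathcal M$ with at most $(3/\theta)^d$ points. Call $a$ *light* for a net point $e$ if $\|a\|_e<\eta/(2\sqrt d)$.

Let $J$ be the set that Lemma 2 gives for $e$, and note that $\|e\|_\infty\ge d^{-1/2}$. Two distinct light integer vectors cannot agree outside $J$, because their difference would violate the lemma. So a random $a$ is light with probability at most $q^{-r}$. The probability that at least $q$ of the samples are light for $e$ is at most $1/q!$. Since $(3q^2)^{\sqrt q}/q!\to0$, with probability tending to $1$ every net point has fewer than $q$ light samples. Assume that this is so.

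Let $e'\in\mathbb R^d$ be a unit vector that is within $\theta$ of some sampled $W(a)$. Then $e'$ is within $3\theta$ of a net point $e$. For every sample $a$ with $\operatorname{dist}(e',W(a))<\theta$, we have $\operatorname{dist}(e,W(a))<4\theta$. Therefore, for large $s$,
$$\|a\|_e\le4\theta\|a\|_1\le\frac{4s}q<\frac{\eta}{2\sqrt d}.$$
All such samples are light for $e$, so there are fewer than $q$ of them. Each is listed twice, and hence the family is $(2q,q^{-2})$-spread. ∎

## References

[1] J.-P. Aubin, *Viability Theory*. Birkhäuser, 1991.

[2] P. Cardaliaguet, "A differential game with two players and one target," *SIAM J. Control Optim.*, vol. 34, 1996.

[3] F. Blanchini and S. Miani, *Set-Theoretic Methods in Control*. Birkhäuser, 2008.

[4] S. Kaynama, I. M. Mitchell, M. Oishi, and G. A. Dumont, "Scalable safety-preserving robust control synthesis for continuous-time linear systems," arXiv:1312.3399, 2013.

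[5] M. E. Villanueva and B. Houska, "Verifying control invariance of H-polytopes is coNP-complete," arXiv:2610.36773, 2026.

[6] S. Le Roux, A. Pauly, and J.-F. Raskin, "Minkowski games," arXiv:1609.07048, 2016.

[7] "Sharp similarity bounds for transient peaks of matrix powers and exponentials," arXiv:2612.44172.

[8] J. S. Shamma, "Optimization of the $\ell^\infty$-induced norm under full state feedback," *IEEE Trans. Automat. Control*, vol. 41, 1996.

[9] F. Blanchini and M. Sznaier, "Persistent disturbance rejection via static-state feedback," *IEEE Trans. Automat. Control*, vol. 40, 1995.

[10] A. A. Stoorvogel, "Nonlinear $L_1$ optimal controllers for linear systems," *IEEE Trans. Automat. Control*, vol. 40, 1995.

[11] J. Abedor, K. Nagpal, and K. Poolla, "A linear matrix inequality approach to peak-to-peak gain minimization," *Int. J. Robust Nonlinear Control*, vol. 6, 1996.

[12] T. H. Summers and P. J. Goulart, "Performance bounds for constrained linear min-max control," arXiv:1307.2087, 2013.

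[13] S. Janson, "Characterizations of $H^1$ by singular integral transforms on martingales and $\mathbb R^n$," *Math. Scand.*, vol. 41, 1977.

[14] R. Ayoush, D. Stolyarov, and M. Wojciechowski, "Sobolev martingales," *Rev. Mat. Iberoam.*, vol. 37, 2021.

[15] A. Uchiyama, "A constructive proof of the Fefferman–Stein decomposition of BMO($\mathbb R^n$)," *Acta Math.*, vol. 148, 1982.

[16] D. L. Burkholder, "Boundary value problems and sharp inequalities for martingale transforms," *Ann. Probab.*, vol. 12, 1984.

[17] V. Guruswami, X. Ren, and S. Tang, "Strong inapproximability for a promise rank problem," arXiv:2605.11545, 2026.

[18] V. Bhattiprolu, V. Guruswami, E. Lee, and X. Ren, "Inapproximability of finding sparse vectors in codes, subspaces, and lattices," arXiv:2410.02636.

[19] S. Boyd and J. Doyle, "Comparison of peak and RMS gains for discrete-time systems," *Systems Control Lett.*, vol. 9, 1987.

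[20] K. Glover, R. F. Curtain, and J. R. Partington, "Realisation and approximation of linear infinite-dimensional systems with error bounds," *SIAM J. Control Optim.*, vol. 26, 1988.

[21] G. Pisier, "Grothendieck's theorem, past and present," *Bull. Amer. Math. Soc.*, vol. 49, 2012.

[22] S. Boyd, L. El Ghaoui, E. Feron, and V. Balakrishnan, *Linear Matrix Inequalities in System and Control Theory*. SIAM, 1994.

[23] T. J. Schaefer, "The complexity of satisfiability problems," in *Proc. ACM STOC*, 1978.

[24] R. B. Boppana, J. Håstad, and S. Zachos, "Does co-NP have short interactive proofs?" *Inform. Process. Lett.*, vol. 25, 1987.

[25] M. Grötschel, L. Lovász, and A. Schrijver, *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.
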